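\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ord}{ord}
\newcommand{\iid}{\ord_{\mathrm{iid}}}

\begin{document}

\title{A Characterization of $f$-divergences that Tensorize to Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $f$-divergence is tensorizable when its value on a pair of product measures is a function of its values on the individual factors. Cruz, Calmon and Yu showed that only power divergences and nonnegative combinations of the two Kullback-Leibler divergences qualify. We ask which divergences can be recovered from their values on all subproducts of at most $k$ factors, and call the least such $k$ the \emph{order}. We prove that the order is finite exactly when $f$ is a finite linear combination of functions $x^\alpha(\log x)^j$ with $\alpha$ complex. For nonaffine $f$ of this form, the order lies between $d$ and $2d-1$, where $d$ is an explicit count of exponents, and every value in this range occurs. We list all $f$-divergences of order at most two and determine which sums of tensorizable divergences have order $d$. The weights matter: $\chi^2(P\Vert Q)+\chi^2(Q\Vert P)$ has order two, while $\chi^2(P\Vert Q)+2\chi^2(Q\Vert P)$ has order three. We also show that identically distributed factors already determine the order, provided that $f$ does not contain both a term $(\log x)^i$ and a term $x(\log x)^j$ with $i,j\geq 2$.
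\end{abstract}

\section{Introduction}
Many arguments in statistics and privacy require the divergence between two product measures with a large number of factors. For the Kullback-Leibler (KL), $\chi^2$ and squared Hellinger divergences, one number per factor is enough to compute it. Cruz, Diaz and Calmon \cite{CDC} took this property as the definition of a \emph{tensorizable} $f$-divergence. Cruz, Calmon and Yu \cite{CCY} then proved that it holds only for power divergences and for nonnegative combinations of KL and reverse KL.

Their proof passes through the symmetrization of a tensorizable divergence, which is usually not tensorizable itself. It does, however, obey a different law. Let $D=\chi^2(P\Vert Q)+\chi^2(Q\Vert P)$, let $D_S$ be its value on the product of the factors indexed by $S$, and put $t_S=D_S+2$. Then
\begin{equation}
\label{eq:frobenius}
2t_{123}=t_1t_{23}+t_2t_{13}+t_3t_{12}-t_1t_2t_3 .
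\end{equation}
Iterating this identity recovers $D$ on a product of any length from its values on single factors and on pairs. This suggests the question studied here: \emph{which $f$-divergences are determined on product measures by their own values on marginals of bounded dimension, and how large must that dimension be?} We call the least sufficient dimension the order of the divergence. Order one is tensorization in the sense of \cite{CCY}. As in that work, we assume no regularity of the composition rule and nothing beyond convexity of $f$.

\subsection{Contributions and Methods}
Our main result is the following.
\begin{center}
\fbox{\parbox{0.85\linewidth}{An $f$-divergence has finite order if and only if $f$ is a finite linear combination of functions $x^\alpha(\log x)^j$, with $\alpha\in\mathbb{C}$ and $j\in\mathbb{Z}_{\geq0}$. Among nonaffine generators of rank $d$ (Definition~\ref{def:rank}), the orders that occur are exactly $d,d+1,\dots,2d-1$.}}
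\end{center}
Table~\ref{tab:orders} gives examples. The work has three parts.
\begin{enumerate}
\item We characterize finite order and prove the two bounds (Theorem~\ref{thm:main}). Differentiating along mixtures of experiments turns an unknown composition rule into a linear relation among averages of $f$. For nearly indistinguishable hypotheses, this relation becomes a differential equation. Conversely, each convex solution defines a divergence that is linear on a finite-dimensional algebra in which independent experiments multiply.

\item We reduce the computation of the order to i.i.d.\ products, unless $0$ and $1$ are both multiple exponents of $f$ (Theorem~\ref{thm:iid}). If the divergences at sample sizes $1,\dots,k$ determine those at all sample sizes, then $k$-dimensional marginals suffice for arbitrary products. The proof rests on a lemma about commutative algebras, analogous to a structure theorem for zero-sum free sequences.

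\item We compute exact orders. We give a necessary and sufficient condition for a sum of tensorizable divergences to have order equal to its rank (Theorem~\ref{thm:sums}). We show that sums of power divergences attain every admissible order (Theorem~\ref{thm:every}), and we list all $f$-divergences of order at most two (Theorem~\ref{thm:pairwise}).
\end{enumerate}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Divergence} & \textbf{Rank} & \textbf{Order}\\
\midrule
KL, reverse KL, their sum, or a nonzero power divergence & $1$ & $1$\\
$\chi^2$ plus KL, or $\chi^2$ plus squared Hellinger & $2$ & $2$\\
$D_f$ with $f(x)=(1+x)\log^2x$ & $2$ & $2$\\
$\chi^2(P\Vert Q)+\chi^2(Q\Vert P)$ & $2$ & $2$\\
$\chi^2(P\Vert Q)+2\chi^2(Q\Vert P)$ & $2$ & $3$\\
Positive combination of $d$ power divergences with distinct exponents $\alpha>1$ & $d$ & $d$\\
Total variation, Jensen-Shannon, Le Cam & $\infty$ & $\infty$\\
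\bottomrule
\end{tabular}
\caption{Ranks and orders of some $f$-divergences.}
\label{tab:orders}
\end{table}

\subsection{Related Work}
\paragraph{Tensorization of $f$-divergences}
The closest work is \cite{CCY}, whose classification is the order-one case of Theorem~\ref{thm:main}. We borrow two ideas from it: the affine dependence of $D_f$ on the distribution of the likelihood ratio, and the quadratic scaling of symmetric two-point experiments. That paper closes by proposing the study of linear combinations of tensorizable divergences. Such a combination can be composed by tracking each summand separately. Here only values of the sum are available, which is why its weights affect the answer. We know of no earlier treatment of orders above one.

\paragraph{Inequalities for product measures}
Abin et al.\ \cite{Abin} study upper bounds on the divergence of a product in terms of the marginal divergences. Kontorovich shows that estimates of total variation from its one-dimensional marginal values have a worst-case gap of order $\sqrt n$ \cite{KontTV}. He also characterizes the $f$-divergences that grow by at most a constant factor when the factors are replaced by their average \cite{KontHom}. These results concern inequalities, whereas ours concern exact recovery.

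\paragraph{Functional equations and moments}
Finite-dimensional translation-invariant spaces of continuous functions consist of exponential polynomials \cite{AK}, so the form of our generators is a familiar one. Identity \eqref{eq:frobenius} is a case of Frobenius's identity for sums of multiplicative functionals, developed by Buchstaber and Rees \cite{BR}. That identity supplies a rule of order $d$ for a sum of $d$ power divergences with a common tensorization parameter. Our general upper bound is a multilinear form of Prony's annihilation argument. Section~\ref{sec:sums} uses the classical method of counting sign changes \cite{KS}, closely related to the injectivity of weighted power sums on ordered tuples \cite{Kostov}.

\paragraph{Zero-sum free sequences}
Savchev and Chen \cite{SC} determined the zero-sum free sequences of length greater than $N/2$ in $\mathbb{Z}/N\mathbb{Z}$. The proof of Lemma~\ref{lem:diagonal} adapts their strategy of postponing the terms that add a single new subset sum and growing an arithmetic progression. Dimensions of subspaces take the place of cardinalities.

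\section{Preliminaries}
Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$. We assume throughout that $f$ is not affine, since otherwise $D_f=0$. An \emph{experiment} is a pair $E=(P,Q)$ of probability measures on a common measurable space. If $p,q$ are their densities with respect to a dominating measure $\lambda$, then
\begin{equation}
\label{eq:Df}
D_f(E)=D_f(P\Vert Q)\coloneqq\int_{pq>0}qf(p/q)\,d\lambda+f(0)\,Q(p=0)+f'(\infty)\,P(q=0),
\end{equation}
where $f(0)=\lim_{x\to0}f(x)$, $f'(\infty)=\lim_{x\to\infty}f(x)/x$, and terms of zero mass are omitted. Adding a multiple of $x-1$ to $f$ does not change $D_f$. We write $[n]=\{1,\dots,n\}$, $E_S=\bigotimes_{i\in S}E_i$, and $E^n$ for the product of $n$ copies of $E$. The empty product has divergence zero.

An experiment is \emph{simple} if $P$ and $Q$ are strictly positive on a finite alphabet. The law $\mu$ of $p/q$ under $Q$ is then a finitely supported law on $(0,\infty)$ with mean one, and every such law arises in this way. We mix simple experiments by mixing these laws. For simple $E$, define
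\[
T_Eh(x)\coloneqq\int h(xy)\,d\mu(y),\qquad M_E(s)\coloneqq\int y^s\,d\mu(y),\quad s\in\mathbb{C}.
\]
The operator $T_E$ fixes affine functions, and $D_f(E^n)=T_E^nf(1)$. We will twice use the experiment $F_\epsilon=(\operatorname{Bern}(\epsilon),\operatorname{Bern}(1/2))$, for which
\begin{equation}
\label{eq:Feps}
\lim_{\epsilon\to0}M_{F_\epsilon}(\alpha)=
\begin{cases}2^{\alpha-1},&\alpha>0,\\ \infty,&\alpha<0.\end{cases}
\end{equation}

\begin{definition}[Order]
\label{def:order}
For $k\geq1$, we say that $D_f$ \emph{tensorizes to order $k$} if there is a real-valued function $\tau$ such that
\[
D_f(E_{[k+1]})=\tau\bigl((D_f(E_S))_{S\subsetneq[k+1]}\bigr)
\]
for all experiments $E_1,\dots,E_{k+1}$ for which the arguments of $\tau$ are finite. The \emph{order} $\ord(f)$ is the least such $k$.

The \emph{i.i.d.\ order} $\iid(f)$ is the least $k\geq1$ such that $D_f(E^n)=D_f(E'^n)<\infty$ for all $n\leq k$ implies $D_f(E^n)=D_f(E'^n)$ for all $n$. Either quantity is $\infty$ if no such $k$ exists.
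\end{definition}

\begin{remark}
\label{rem:all-n}
If $D_f$ tensorizes to order $k$, then finite values $D_f(E_S)$ with $|S|\leq k$ determine $D_f(E_{[n]})$ for every $n$. Indeed, split $[n]$ into $k+1$ nonempty blocks, apply $\tau$ to the blocks, and use induction on $n$. In particular, $\iid(f)\leq\ord(f)$.
\end{remark}

\begin{definition}[Exponents and rank]
\label{def:rank}
We call $f$ a \emph{log-power function} if it is a finite complex linear combination of functions $x^\alpha(\log x)^j$, with $\alpha\in\mathbb{C}$ and $j\in\mathbb{Z}_{\geq0}$. In that case there is a unique expansion
\[
x^2f''(x)=\sum_\alpha x^\alpha\,g_\alpha(\log x)
\]
with finitely many nonzero polynomials $g_\alpha$. The numbers $\alpha$ that appear are the \emph{exponents} of $f$, with multiplicities $m_\alpha=1+\deg g_\alpha$. We set $m_\alpha=0$ for all other $\alpha$. The \emph{rank} of $f$ is
\[
d(f)\coloneqq m+\sum_{\alpha\neq0,1}m_\alpha,\qquad m\coloneqq\max\{m_0,m_1\}.
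\]
If $f$ is not a log-power function, we set $d(f)=\infty$.
\end{definition}

The exponents $0$ and $1$ are counted together because $M_E(0)=M_E(1)=1$ for every simple experiment.

\section{Characterization of $f$-divergences of Finite Order}
\label{sec:finite}
This section bounds the order in terms of the rank. We first show that any constraint among the divergences at finitely many sample sizes forces $f$ to be a log-power function. We then attach an algebra to each such $f$ and obtain both bounds from it. Let
\[
\mathcal{R}_n\coloneqq\bigl\{(D_f(E),D_f(E^2),\dots,D_f(E^n)) : E\text{ simple}\bigr\}\subset\R^n .
\]

\begin{lemma}
\label{lem:dependence}
Suppose that $\mathcal{R}_{k+1}$ has empty interior. Then for every simple $E$ there is a nonzero real polynomial $g$ of degree at most $k$ such that $g(T_E)f$ is affine.
\end{lemma}
\begin{IEEEproof}
Otherwise $1,x,f,T_Ef,\dots,T_E^kf$ are linearly independent for some simple $E$, with law $\mu_0$. Choose a finite set $Z\subset(0,\infty)$ on which they remain independent, which contains the support of $\mu_0$, and which has points on both sides of $1$. The mean-one laws with support exactly $Z$ form a nonempty open subset of an affine space, and $\mu_0$ lies in its closure. The directions of this affine space are the signed measures $\nu$ on $Z$ that annihilate $1$ and $x$. Independence is an open condition, so we may assume that $\mu_0$ has support $Z$.

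The map $\mu\mapsto\int f(y_1\cdots y_n)\,d\mu^{\otimes n}$ is a polynomial. Its derivative at $\mu_0$ in the direction $\nu$ is $n\int T_E^{n-1}f\,d\nu$. For $n=1,\dots,k+1$, these functionals of $\nu$ are linearly independent. By the submersion theorem, $\mathcal{R}_{k+1}$ has an interior point, a contradiction.
\end{IEEEproof}

From now on, let $\theta=x\frac{d}{dx}$ and $\omega(s)=s(s-1)$, so that $\omega(\theta)f=x^2f''$.

\begin{lemma}
\label{lem:ode}
If $\mathcal{R}_{k+1}$ has empty interior, then $f$ is a log-power function.
\end{lemma}
\begin{IEEEproof}
Let $E_\epsilon$ have the mean-one law on $\{e^{-\epsilon},e^{\epsilon}\}$, and put $L_\epsilon=2(T_{E_\epsilon}-I)/\epsilon^2$. We work in the variable $t=\log x$, in which $\theta=d/dt$. The operator $L_\epsilon^j$ has the form $\varphi\mapsto\int\varphi(\cdot+u)\,d\eta(u)$, where $\eta$ is a signed measure on $[-j\epsilon,j\epsilon]$ with total variation $O(\epsilon^{-2j})$. Moreover,
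\[
\int e^{su}\,d\eta(u)=\left[\frac{2}{\epsilon^2}\left(\frac{\cosh((s-\frac12)\epsilon)}{\cosh(\epsilon/2)}-1\right)\right]^j\xrightarrow[\epsilon\to0]{}\omega(s)^j
\]
locally uniformly in $s\in\mathbb{C}$. Hence the moments of $\eta$ converge to the derivatives of $\omega^j$ at $0$. Expanding a test function to order $2j$ shows that $L_\epsilon^jf\to\omega(\theta)^jf$ as distributions.

By Lemma~\ref{lem:dependence}, there are unit vectors $c(\epsilon)\in\R^{k+1}$ with $\omega(\theta)\sum_{j=0}^kc_j(\epsilon)L_\epsilon^jf=0$. Along a subsequence, $c(\epsilon)$ tends to a unit vector $c$, and so $\sum_{j}c_j\,\omega(\theta)^{j+1}f=0$. This is a nontrivial linear differential equation with constant coefficients. Its distributional solutions are linear combinations of functions $e^{\alpha t}t^j$.
\end{IEEEproof}

Now let $f$ be a log-power function. The real polynomial $\rho(s)=\prod_\alpha(s-\alpha)^{m_\alpha}$ is the minimal polynomial of $\theta$ on $x^2f''$. Define
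\[
\cV\coloneqq\{h:(0,\infty)\to\R \mid (\omega\rho)(\theta)h=0\},\qquad
\cA\coloneqq\R[s]/(\omega\rho),\qquad \cJ\coloneqq\omega\cA .
\]
Then $\dim\cV=\dim\cA=\deg\rho+2$ and $\dim\cJ=\deg\rho$. The algebra $\cA$ acts faithfully on $\cV$, with $s$ acting as $\theta$. By Hermite interpolation, an element $a$ of its complexification is specified by arbitrary Taylor coefficients at the roots of $\omega\rho$, as many at each root as its multiplicity. The condition $a\in1+\cJ$ means that $a(0)=a(1)=1$. We write $\Lambda(a)\coloneqq(af)(1)$.

For simple $E$, the Taylor coefficients of $M_E(s)$ define an element of $1+\cJ$ that acts on $\cV$ as $T_E$. The next lemma, proved in Appendix~\ref{app:transform}, extends this construction.

\begin{lemma}
\label{lem:transform}
The map $E\mapsto M_E\in1+\cJ$ extends to all experiments with $D_f(E)<\infty$. This class is closed under products, and $M_{E\otimes F}=M_EM_F$. For $h\in\cV$, the number $(M_Eh)(1)$ is given by \eqref{eq:Df} with $h$ in place of $f$. In particular, $D_f(E)=\Lambda(M_E)$.
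\end{lemma}

\begin{lemma}
\label{lem:range}
The set $\{M_E:E\text{ simple}\}$ is convex and has nonempty interior in $1+\cJ$.
\end{lemma}
\begin{IEEEproof}
The set is convex by mixing, and it contains $1$. It suffices to show that a linear functional on $\cA$ that is constant on this set vanishes on $\cJ$. A function in $\cV$ is determined by its derivatives at $1$. Comparing dimensions, every functional on $\cA$ therefore has the form $a\mapsto(ah)(1)$ with $h\in\cV$. Constancy means that $\int h\,d\mu=h(1)$ for every finitely supported mean-one law $\mu$. Taking two-point laws shows that $h$ is affine. Hence $\omega(\theta)h=0$, as required.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
The divergence $D_f$ has finite order if and only if $f$ is a log-power function. In that case, with $d=d(f)$ and $m=\max\{m_0,m_1\}$,
\begin{equation}
\label{eq:bounds}
d\;\leq\;\iid(f)\;\leq\;\ord(f)\;\leq\;2d-\max\{1,m\}.
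\end{equation}
If $f$ is not a log-power function, then $\mathcal{R}_n$ has nonempty interior for every $n$, and $\iid(f)=\infty$.
\end{theorem}
\begin{IEEEproof}
If $\iid(f)=k<\infty$, then $\mathcal{R}_{k+1}$ lies in the graph of a function and has empty interior. Lemma~\ref{lem:ode} and Remark~\ref{rem:all-n} thus give the necessity and the last assertion. It remains to prove the outer inequalities in \eqref{eq:bounds}.

\emph{Lower bound.} By Lemma~\ref{lem:range}, there is a simple $E$ with two properties. First, the values $M_E(\alpha)$ at the exponents $\alpha\neq0,1$ differ from each other and from $1$. Second, $M_E'(\alpha)\neq0$ at every multiple root of $\omega\rho$. Indeed, these conditions exclude only finitely many proper affine subspaces of $1+\cJ$.

Let $k=\iid(f)$ be finite, and take $g$ from Lemma~\ref{lem:dependence}. Then $g(M_E)$ annihilates $\omega(\theta)f$, so $g\circ M_E$ vanishes to order at least $m_\alpha$ at each exponent $\alpha$. By the choice of $E$, the polynomial $g$ vanishes to order at least $m$ at $1$, and to order at least $m_\alpha$ at each of the distinct points $M_E(\alpha)$, $\alpha\neq0,1$. Hence $k\geq\deg g\geq d$.

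\emph{Upper bound.} Let $n=2d-\max\{1,m\}+1$, and suppose that $D_f(E_S)=D_f(E'_S)<\infty$ for all $S\subsetneq[n]$. For complex $t_1,\dots,t_n$, put $a=\prod_i(M_{E_i}-t_i)$ and $a'=\prod_i(M_{E_i'}-t_i)$. Expanding the products and using Lemma~\ref{lem:transform} gives
\[
D_f(E_{[n]})-D_f(E'_{[n]})=\Lambda(a)-\Lambda(a').
\]
For each exponent $\alpha\neq0,1$, set $t_i=M_{E_i}(\alpha)$ for $m_\alpha$ unused indices, and $t_i=M_{E_i'}(\alpha)$ for $m_\alpha$ further indices. This uses $2(d-m)$ indices and makes both $a$ and $a'$ vanish to order $m_\alpha$ at each such $\alpha$.

If $m=0$, the remaining roots $0$ and $1$ of $\omega\rho$ are simple, and both $a$ and $a'$ equal $\prod_i(1-t_i)$ there. If $m\geq1$, then $m+1$ indices remain, and setting $t_i=1$ for them gives $a=a'=0$. In both cases $a=a'$. Thus the proper subproducts determine the finite value $D_f(E_{[n]})$, and $\ord(f)\leq n-1$.
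\end{IEEEproof}

Rank one means that $x^2f''$ is $Ax+B$ or $Cx^\alpha$ with $\alpha$ real. So the case $d=1$ is the classification of \cite{CCY}.

\begin{corollary}
Total variation, the Jensen-Shannon divergence and the Le Cam divergence have infinite order. For each of them and every $n$, the vectors of values at sample sizes $1,\dots,n$ cover a nonempty open subset of $\R^n$.
\end{corollary}
\begin{IEEEproof}
A log-power function is an entire function of $\log x$. The generator of total variation is not smooth. For the other two divergences, $x^2f''$ is proportional to $x/(1+x)$ and $x^2/(1+x)^3$, which have poles at $\log x=i\pi$.
\end{IEEEproof}

\section{Reduction to Identically Distributed Factors}
\label{sec:iid}
A failure of tensorization to order $k$ involves two families of $k+1$ experiments. We show that, under a condition on the exponents, one experiment from each family already witnesses the failure through its own powers. The tool is the following algebraic lemma, proved in Appendix~\ref{app:diagonal}. We write $x_S=\prod_{i\in S}x_i$, with $x_\emptyset=1$.

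\begin{lemma}
\label{lem:diagonal}
Let $\cB$ be a commutative unital algebra over a field, with $\dim\cB\leq2n-2$, and let $\sigma$ be a linear functional on $\cB$. Suppose that $x_1,\dots,x_n\in\cB$ satisfy
\begin{equation}
\label{eq:multilinear}
\sigma(x_S)=0\quad\text{for all }S\subsetneq[n],\qquad \sigma(x_{[n]})\neq0 .
\end{equation}
Then there are $i\in[n]$ and $\ell\geq n$ such that $\sigma(x_i^j)=0$ for $0\leq j<\ell$ and $\sigma(x_i^\ell)\neq0$.
\end{lemma}

\begin{remark}
Let $\cB$ be the group algebra of $\mathbb{Z}/N\mathbb{Z}$, let the $x_i$ be group elements, and let $\sigma$ extract the coefficient of $x_{[n]}$. Then \eqref{eq:multilinear} says that the sequence is zero-sum free, and the conclusion follows from \cite[Theorem 7]{SC}.
\end{remark}

\begin{theorem}
\label{thm:iid}
If $f$ is a log-power function with $\min\{m_0,m_1\}\leq1$, then $\ord(f)=\iid(f)$.
\end{theorem}
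\begin{IEEEproof}
Let $k=\iid(f)$ and $n=k+1$. Suppose that $D_f$ does not tensorize to order $k$. Then there are families $(E_i)$ and $(E_i')$ whose divergences are finite and agree on all proper subsets of $[n]$, but differ on $[n]$. Consider the subalgebra $\cB_0=\R(1,1)+\cJ\times\cJ$ of $\cA\times\cA$, of dimension $2\deg\rho+1$. By Lemma~\ref{lem:transform}, condition \eqref{eq:multilinear} holds for
\[
x_i=(M_{E_i},M_{E_i'})\in\cB_0,\qquad \sigma(a,a')=\Lambda(a)-\Lambda(a').
\]
We claim that $\ker\sigma$ contains an ideal of $\cB_0$ of codimension at most $2d$.

If $m=0$, then $\deg\rho=d$. Let $e\in\cA$ be congruent to $1$ modulo $\omega$ and to $0$ modulo $\rho$. Since $e\cJ=0$, the element $(e,e)$ spans the required ideal.

If $m\geq1$, let $u\in\{1,2\}$ be the number of exponents in $\{0,1\}$. The hypothesis gives $\deg\rho=d+u-1$. For these exponents $\alpha$, the elements $\omega\rho/(s-\alpha)$ span a $u$-dimensional subspace $\mathcal{N}\subset\cJ$ with $\mathcal{N}\cJ=0$. Every subspace of $\mathcal{N}\times\mathcal{N}$ is therefore an ideal of $\cB_0$. The ideal $(\mathcal{N}\times\mathcal{N})\cap\ker\sigma$ has codimension at most $2(d+u-1)+1-(2u-1)=2d$. This proves the claim.

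Theorem~\ref{thm:main} gives $2d\leq2k=2n-2$, so Lemma~\ref{lem:diagonal} applies to the quotient algebra. For some $i$, the difference $\sigma(x_i^j)=D_f(E_i^j)-D_f(E_i'^{\,j})$ vanishes for all $j\leq k$ but not for all $j$. This contradicts the definition of $k$. Hence $\ord(f)\leq k$, and Remark~\ref{rem:all-n} gives equality.
\end{IEEEproof}

\section{Sums of Tensorizable $f$-divergences}
\label{sec:sums}
We now use Theorem~\ref{thm:iid} to compute orders exactly. After like terms are collected, a finite sum of tensorizable divergences has a generator
\begin{equation}
\label{eq:sum}
f(x)=Ax\log x-B\log x+\sum_{j=1}^rc_j(x^{\alpha_j}-1),
\end{equation}
where $A,B\geq0$, the $\alpha_j\in\R\setminus\{0,1\}$ are distinct, and $c_j\alpha_j(\alpha_j-1)>0$. In the terminology of \cite{CCY}, the $j$th power divergence has tensorization parameter $1/c_j$. The rank $d$ is $r+1$ if $A+B>0$, and $r$ otherwise.

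For an experiment with finite divergence, put
\[
L=A\,D_{\mathrm{KL}}(P\Vert Q)+B\,D_{\mathrm{KL}}(Q\Vert P),\qquad z_j=M_E(\alpha_j)=\int_{pq>0}p^{\alpha_j}q^{1-\alpha_j}\,d\lambda .
\]
Let $v=(L,z_1,\dots,z_r)\in\R^d$, with $L$ omitted if $A=B=0$. Then $D_f(E^n)=\Phi_v(z^n)$, where, for a polynomial $g(z)$,
\begin{equation}
\label{eq:Phi}
\Phi_v(g)\coloneqq Lg'(1)+\sum_{j=1}^rc_j\bigl(g(z_j)-g(1)\bigr).
\end{equation}
Let $\cC\subset\R^d$ be the set of vectors $v$ that come from simple experiments. Since $L=AM_E'(1)-BM_E'(0)$, the vector $v$ is the image of $M_E$ under an affine surjection $1+\cJ\to\R^d$. By Lemma~\ref{lem:range}, $\cC$ is convex and has nonempty interior.

\begin{definition}
\label{def:crossing}
An exponent $\alpha_j$ is \emph{inner} if it lies in $(0,1)$, and \emph{outer} otherwise. Two distinct exponents \emph{cross} if both are inner, or if one is negative and the other exceeds $1$.
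\end{definition}

By Jensen's inequality, $z_j\leq1$ for inner exponents and $z_j\geq1$ for outer ones. For $\alpha>1$, Lyapunov's inequality shows that $M_E(\alpha)^{1/(\alpha-1)}$ is nondecreasing. Since it is at least $1$, the values $z_j$ with $\alpha_j>1$ are nondecreasing in $\alpha_j$. Exchanging $P$ and $Q$, the values with $\alpha_j<0$ are nondecreasing in $|\alpha_j|$. Thus only crossing exponents can have values whose ordering depends on the experiment.

\begin{proposition}
\label{prop:signs}
Let $f$ have the form \eqref{eq:sum}, and suppose that all inner exponents have the same coefficient.
\begin{enumerate}
\item If the outer exponents all have the same coefficient, or all lie on one side of $[0,1]$, then $\ord(f)=d$.
\item If there are $b\geq1$ outer exponents, then $\ord(f)\leq d+b-1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $v,v'$ come from two experiments. Then $\Phi_v(g)-\Phi_{v'}(g)=\int g'\,d\nu$, where $\nu$ is the sum of the following \emph{pieces}: the atom $(L-L')\delta_1$, and, for each $j$, the multiple $c_j\operatorname{sgn}(z_j-z_j')$ of Lebesgue measure on the interval between $z_j$ and $z_j'$.

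Values with a common coefficient can be permuted without changing \eqref{eq:Phi}. In case 1 we may therefore assume that, within each of the inner and outer groups, both $(z_j)$ and $(z_j')$ are nondecreasing in $j$. List the inner pieces, then the atom, then the outer pieces, discarding those that vanish. This list has at most $k=d$ entries and two properties:
\begin{itemize}
\item the left endpoints are nondecreasing, and so are the right endpoints;
\item if consecutive pieces have opposite signs, the first ends no later than the second begins.
\end{itemize}
The second property is clear for pieces from different groups. Within a group the coefficients have one sign. So if $i<j$ give opposite signs, then either $z_i'<z_i\leq z_j<z_j'$, or the same holds with $v$ and $v'$ exchanged.

In case 2, the outer part of $\nu$ has a step density with at most $2b$ breakpoints. We replace the outer pieces by its at most $2b-1$ steps. The resulting list has the same two properties and at most $k=d+b-1$ entries.

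Suppose that the divergences agree at sample sizes $1,\dots,k$. Then $\nu$ annihilates all polynomials of degree less than $k$. For each change of sign in the list, take the right endpoint $t$ of the earlier piece, and form $h(z)=\pm\prod_t(z-t)$. This polynomial has degree less than $k$. With the appropriate sign, its integral against each piece is nonnegative, and is positive unless the piece is the atom. So the list contains at most the atom, which $\int1\,d\nu=0$ also excludes. Hence $\nu=0$ and the divergences agree at all sample sizes. This gives $\iid(f)\leq k$, and Theorems~\ref{thm:main} and~\ref{thm:iid} finish the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:sums}
A sum of tensorizable divergences, written as in \eqref{eq:sum}, has order equal to its rank if and only if $c_i=c_j$ whenever $\alpha_i$ and $\alpha_j$ cross.
\end{theorem}
\begin{IEEEproof}
Suppose that the condition holds. Then all inner coefficients agree. If there are outer exponents on both sides of $[0,1]$, then all outer coefficients agree as well. So part 1 of Proposition~\ref{prop:signs} applies.

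Conversely, suppose that $\alpha_1$ and $\alpha_2$ cross and $c_1\neq c_2$. These coefficients have the same sign. Exchanging $P$ and $Q$ replaces $M_E(s)$ by $M_E(1-s)$. Applying \eqref{eq:Feps} to $F_\epsilon$ and to its reverse therefore shows that $z_1-z_2$ takes both signs on $\cC$. By convexity, the hyperplane $z_1=z_2$ meets the interior of $\cC$. Choose an interior point on this hyperplane at which $z_2,\dots,z_r,1$ are distinct, and a small open ball $O\subset\cC$ around it.

Consider the map $\Psi(v)=(\Phi_v(z^n))_{n=1}^d$. Its Jacobian determinant is a nonzero constant times the Vandermonde determinant of $z_1,\dots,z_r$, with the extra node $1$ if $A+B>0$. It therefore takes both signs on $O$. An injective continuous map from a ball in $\R^d$ to $\R^d$ has constant local degree, so $\Psi$ is not injective on $O$. Take distinct $v,v'\in O$ with $\Psi(v)=\Psi(v')$.

If $\Phi_v=\Phi_{v'}$, then Hermite interpolation and the smallness of $O$ give $L=L'$, $z_j=z_j'$ for $j\geq3$, and
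\[
c_1\delta_{z_1}+c_2\delta_{z_2}=c_1\delta_{z_1'}+c_2\delta_{z_2'} .
\]
Since $c_1$ and $c_2$ are unequal and have the same sign, this forces $v=v'$, a contradiction. Thus two simple experiments have equal divergences at the first $d$ sample sizes but not at all sample sizes. Hence $\ord(f)\geq\iid(f)>d$.
\end{IEEEproof}

A single negative exponent with a small coefficient can raise the order by any admissible amount. The construction uses Gaussian quadrature and is given in Appendix~\ref{app:every}.

\begin{theorem}
\label{thm:every}
For all integers $d\geq1$ and $d\leq k\leq2d-1$, there is a sum of $d$ power divergences with rank $d$ and order exactly $k$.
\end{theorem}

\section{Characterization of Pairwise Tensorizable $f$-divergences}
We can now list the divergences that are determined on all products by their one- and two-dimensional marginals.

\begin{theorem}
\label{thm:pairwise}
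A convex generator $f$ has order at most two if and only if, up to a multiple of $x-1$, it has one of the following forms:
\begin{enumerate}
\item $f(x)=(Ax-B)\log x+(A'x+B')\log^2x$, with real coefficients;
\item $f(x)=(Ax-B)\log x+C(x^\alpha-1)$, with real coefficients and $\alpha\in\R\setminus\{0,1\}$;
\item $f(x)=c_1(x^{\alpha_1}-1)+c_2(x^{\alpha_2}-1)$ as in \eqref{eq:sum}, where $c_1=c_2$ if $\alpha_1$ and $\alpha_2$ cross.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All three forms have rank at most two, and Theorem~\ref{thm:main} shows that this is necessary. Generators of rank one have form 2 and order one. Let $d=2$.

If $m=2$, there are no exponents other than $0$ and $1$. Then $f$ has form 1, and \eqref{eq:bounds} gives order two.

If $m=1$, there is one further exponent. It is simple, and it is real because exponents come in conjugate pairs. Then $f$ has form 2 with $C\neq0$. Write $D_S=D_f(E_S)$ and $y_i=M_{E_i}(\alpha)-1$. By Lemma~\ref{lem:transform}, the logarithmic terms contribute $AM_E'(1)-BM_E'(0)$, which is additive under products. Hence
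\begin{align*}
\Delta_{ij}&\coloneqq D_{ij}-D_i-D_j=Cy_iy_j,\\
\Delta_{123}&\coloneqq D_{123}-D_{12}-D_{13}-D_{23}+D_1+D_2+D_3=Cy_1y_2y_3 .
\end{align*}
It follows that $\Delta_{123}^2=\Delta_{12}\Delta_{13}\Delta_{23}/C$. Since $x^\alpha-1$ is convex or concave, each $y_i$ is zero or has the sign of $\alpha(\alpha-1)$. So the sign of $\Delta_{123}$ is also known, and the order is two.

If $m=0$, the inequality $x^2f''\geq0$ rules out both a double exponent and a pair of nonreal conjugate exponents. Thus $x^2f''=C_1x^{\alpha_1}+C_2x^{\alpha_2}$ with distinct real exponents. Letting $x\to0$ and $x\to\infty$ gives $C_1,C_2>0$. So $f$ is a sum of two power generators, and Theorem~\ref{thm:sums} gives the condition in form 3.
\end{IEEEproof}

The last step of the classification in \cite{CCY} eliminates proper mixtures of a power divergence and its reverse. The order distinguishes the symmetrization among these mixtures.

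\begin{corollary}
Let $D$ be a nonzero power divergence with exponent $\alpha\neq\frac12$, and let $w\in[0,1]$. Then $wD(P\Vert Q)+(1-w)D(Q\Vert P)$ has order one if $w\in\{0,1\}$, order two if $w=\frac12$, and order three otherwise.
\end{corollary}
\begin{IEEEproof}
For $0<w<1$ the exponents are $\alpha$ and $1-\alpha$. They cross, and their coefficients are in the ratio $w:(1-w)$. Apply Theorems~\ref{thm:main} and~\ref{thm:sums}.
\end{IEEEproof}

\section{Conclusion}
Tensorizable $f$-divergences form the first level of an infinite hierarchy, whose finite levels together consist of the divergences with convex log-power generators. The exponents of the generator fix its level to within a factor of two, and the coefficients can move it within that range. For every other $f$-divergence, no bounded marginal dimension suffices, even for i.i.d.\ samples on finite alphabets.

Two questions remain open. We have not shown that the order always equals the i.i.d.\ order when $0$ and $1$ are both multiple exponents, since the algebra in the proof of Theorem~\ref{thm:iid} may then be too large for Lemma~\ref{lem:diagonal}. We also have no closed formula for the order of an arbitrary generator of rank three or more.

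\appendices
\section{The Transform of a General Experiment}
\label{app:transform}
This appendix handles unbounded likelihood ratios and singular parts.

\begin{IEEEproof}\textbf{(Lemma~\ref{lem:transform})}
Adding a multiple of $x-1$ changes neither $\cV$ nor $D_f$, so assume $f\geq0$. The dilation $h\mapsto h(c\,\cdot)$ preserves $\cV$ and acts on it as $\exp(\theta\log c)\in\cA$. For $a,b>0$, define $\pi(a,b)\in\cA$ by $\pi(a,b)h(x)=b\,h(ax/b)$. Then
\begin{equation}
\label{eq:pi}
\pi(aa',bb')=\pi(a,b)\,\pi(a',b').
\end{equation}

By minimality of $\rho$, the space $\cV$ is spanned by $1$, $x$ and the functions $\theta^jf$. It is also spanned by $1$, $x$ and the dilates $f(c\,\cdot)$ with $c$ in any fixed open interval. Indeed, a functional that annihilates these dilates annihilates all dilates by analyticity in $c$, and hence annihilates every $\theta^jf$.

If $c<1\leq x$ or $x\leq1<c$, then $cx$ lies between $c$ and $x$, so $0\leq f(cx)\leq f(c)+f(x)$. Using an interval on each side of $1$, we conclude that every $h\in\cV$ satisfies $|h(x)|\leq C_h(1+x+f(x))$. Point evaluations span the dual of $\cV$, so the matrix entries of $\pi(c,1)$, as functions of $c$, belong to $\cV$. Therefore
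\begin{equation}
\label{eq:growth}
\|\pi(a,b)\|\leq C\bigl(a+b+bf(a/b)\bigr).
\end{equation}

If $f(0)<\infty$, the spanning property shows that $h(0)$ exists and is finite for all $h\in\cV$. We then define $\pi(0,b)=\lim_{\epsilon\to0}\pi(\epsilon,b)\in\cA$, which sends $h$ to the constant $b\,h(0)$. Likewise, if $f'(\infty)<\infty$, we define $\pi(a,0)=\lim_{\epsilon\to0}\pi(a,\epsilon)$, which sends $h$ to $a\,h'(\infty)x$. Put $\pi(0,0)=0$. Passing to the limit, \eqref{eq:pi} holds whenever its right side is defined. In particular, $\pi(0,b)\pi(a,0)=\lim_{\epsilon\to0}\epsilon\,\pi(a,b)=0$.

If $D_f(E)<\infty$, then $\pi(p,q)$ is defined $\lambda$-almost everywhere. It is integrable by \eqref{eq:growth} and the form of the boundary values. Set $M_E=\int\pi(p,q)\,d\lambda$. This agrees with the earlier definition for simple $E$, and $(M_Eh)(1)$ is the expression \eqref{eq:Df} for $h$. Since $\pi(a,b)$ sends $1$ to $b$ and $x$ to $ax$, the element $M_E$ fixes both functions and lies in $1+\cJ$. Finally, \eqref{eq:pi} and Fubini's theorem show that the integrand for $E\otimes F$ is defined almost everywhere and integrable, with integral $M_EM_F$. Applying $\Lambda$ gives $D_f(E\otimes F)<\infty$.
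\end{IEEEproof}

\section{From Multilinear Moments to Powers}
\label{app:diagonal}
The proof has three steps. We first order the elements greedily, then replace all leftover elements by a single one, and finally absorb the others into its powers.

\begin{IEEEproof}\textbf{(Lemma~\ref{lem:diagonal})}
Passing to the quotient by the ideal $\{a:\sigma(a\cB)=0\}$, we may assume that the bilinear form $\sigma(ab)$ is nondegenerate. The dimensions of two orthogonal subspaces then sum to at most $2n-2$. Define
\[
V_S=\operatorname{span}\{x_{S'}:S'\subseteq S\},\qquad U_S=\operatorname{span}\{x_{S'}:S'\subsetneq S\}.
\]
By \eqref{eq:multilinear}, $U_S$ is orthogonal to $V_{[n]\setminus S}$ and $x_S$ is not. So $U_S$ has codimension one in $V_S$. For $j\notin S$, we have
\begin{equation}
\label{eq:UV}
V_{S\cup\{j\}}=V_S+x_jV_S,\qquad U_{S\cup\{j\}}=V_S+x_jU_S,\qquad
x_j(V_S\setminus U_S)\subset V_{S\cup\{j\}}\setminus U_{S\cup\{j\}} .
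\end{equation}

\emph{Step 1: a greedy ordering.} Start from $T=\{1\}$, for which $\dim V_T=2$. Add indices to $T$ for as long as some index raises $\dim V_T$ by at least two. After relabeling, the process stops at $T=[t]$, with
\begin{equation}
\label{eq:greedy}
\dim V_{[i]}\geq2i,\qquad 0\leq i\leq t .
\end{equation}
Since $\dim\cB<2n$, the set $R=[n]\setminus T$ has size $e\geq1$. For $j\in R$, the space $V_{T\cup\{j\}}$ has dimension $\dim V_T+1$. Hence $U_{T\cup\{j\}}=V_T$, and
\begin{equation}
\label{eq:shift}
x_jU_T\subset V_T,\qquad j\in R .
\end{equation}

We claim that $x_jU_T\not\subset U_T$ for some $j\in R$. Suppose not. For $0\leq a\leq t$ and $0\leq b\leq e$, let $S(a,b)=[a]\cup\{t+1,\dots,t+b\}$, and consider the matrix with entries
\[
\sigma\bigl(x_{S(a',b')}\,x_{[n]\setminus S(a,b)}\bigr).
\]
If $a'<a$, the factors indexed by $T$ form an element of $U_T$. The factors indexed by $R$ preserve $U_T$, so the entry is zero. If $a'=a$ and $b'<b$, the entry is zero by \eqref{eq:multilinear}. The matrix is therefore triangular in the lexicographic order, with nonzero diagonal. This gives $\dim\cB\geq(t+1)(e+1)=2n+(t-1)(e-1)\geq2n$, a contradiction.

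\emph{Step 2: replacing the leftover elements.} Fix $j\in R$ as in the claim, and put $y=x_j$ and $\Pi_a=\operatorname{span}\{1,y,\dots,y^a\}$. By \eqref{eq:shift}, there are $u,u'\in U_T$ with $x_T=yu-u'$. For any $l\in R$,
\[
x_lx_T=y(x_lu)-x_lu'\in yV_T+V_T .
\]
Together with \eqref{eq:shift}, this gives $V_T+x_lV_T\subset V_T+yV_T$. The two spaces have the same dimension, so they are equal. By commutativity and induction, $V_{T\cup R'}=V_T\Pi_{|R'|}$ for every $R'\subseteq R$, where a product of subspaces means the span of the products.

It follows that $\sigma$ vanishes on $V_T\Pi_{e-1}=V_{[n]\setminus\{j\}}$, which contains $y^eU_T$ by \eqref{eq:shift}. It does not vanish on $V_T\Pi_e=V_{[n]}$, so $\sigma(x_Ty^e)\neq0$. Thus \eqref{eq:multilinear} still holds when every $x_l$ with $l\in R$ is replaced by $y$. We make this replacement, which does not affect \eqref{eq:greedy}.

\emph{Step 3: absorbing the other elements.} Let $S_i=\{i+1,\dots,n\}$. We show, for $i=t,t-1,\dots,0$, that there is an integer $\ell\geq n-i$ with
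\begin{equation}
\label{eq:depth}
1,y,\dots,y^{\ell-1}\in U_{S_i},\qquad y^\ell\in V_{S_i}\setminus U_{S_i}.
\end{equation}
For $i=t$, take $\ell=e$. Assume \eqref{eq:depth} for some $i\geq1$. Write $V,U$ for the spaces of $S_i$ and $V',U'$ for those of $S_{i-1}$. The space $V'$ is orthogonal to $U_{[i-1]}$, which has dimension at least $2i-3$ by \eqref{eq:greedy}. Hence
\[
\dim V'\leq2(n-i)+1\leq2\ell+1 .
\]
The $2\ell+2$ elements $y^a$ and $x_iy^a$, $0\leq a\leq\ell$, lie in $V'$ and must be dependent. So $g(y)=x_i\,h(y)$ for polynomials $g,h$ of degree at most $\ell$, not both zero. Multiplying by a power of $y$, we may assume that the larger degree is $\ell$.

If $\deg h=\ell$, then $h(y)\in V\setminus U$, so $x_ih(y)\notin U'$ by \eqref{eq:UV}. This contradicts $g(y)\in V\subset U'$. Thus $\deg g=\ell>\deg h$, and $h\neq0$ because $g(y)\notin U$. Put $\delta=\ell-\deg h\geq1$. By \eqref{eq:UV} and \eqref{eq:depth}, the element
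\[
y^c g(y)=x_i\,y^ch(y)
\]
lies in $U'$ for $0\leq c<\delta$, and in $V'\setminus U'$ for $c=\delta$. Since $\Pi_\ell\subset V\subset U'$, induction on $c$ gives $y^{\ell+c}\in U'$ for $c<\delta$ and $y^{\ell+\delta}\in V'\setminus U'$. This is \eqref{eq:depth} for $i-1$, with $\ell+\delta$ in place of $\ell$.

Finally, $U_{[n]}=V_{[n]}\cap\ker\sigma$, and $y$ is one of the original elements. So \eqref{eq:depth} for $i=0$ proves the lemma.
\end{IEEEproof}

\section{Divergences of Every Admissible Order}
\label{app:every}
\begin{IEEEproof}\textbf{(Theorem~\ref{thm:every})}
For $k=d$, take $d$ exponents greater than $1$ and apply Proposition~\ref{prop:signs}. Otherwise let $b=k-d$, so that $1\leq b\leq d-1$. We construct
\[
f(x)=\epsilon(x^{\alpha_0}-1)+\sum_{j=1}^{d-1}c_j(x^{\alpha_j}-1),
\]
with $\epsilon>0$ and $\alpha_0<0$. For $j\leq b$ we take $\alpha_j>1$ and $c_j=1$, and for $j>b$ we take $\alpha_j\in(0,1)$ and $c_j=-1$. There are $b+1$ outer exponents, so Proposition~\ref{prop:signs} gives $\ord(f)\leq d+b=k$. We choose the parameters so that $\iid(f)\geq k$.

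\emph{Step 1: a quadrature rule.} Fix a simple experiment $E$ whose law has $d+2$ atoms. The function $M_E$ is strictly convex on $\R$, equals $1$ at $0$ and $1$, and tends to infinity in both directions. Choose the inner exponents so that the values $z_j=M_E(\alpha_j)<1$, $j>b$, are distinct. The polynomial $W(z)=\prod_{j>b}(z-z_j)$ is positive on $[2,3]$. Let $z_1,\dots,z_b\in(2,3)$ be the zeros of the orthogonal polynomial of degree $b$ for the weight $W$ on $[2,3]$.

Let $w_1,\dots,w_{d-1}$ be the weights of the interpolatory quadrature rule for Lebesgue measure on $[2,3]$ with nodes $z_1,\dots,z_{d-1}$. Dividing by $\prod_j(z-z_j)$ and using orthogonality shows that this rule is exact up to degree $d+b-2=k-2$. Equivalently,
\begin{equation}
\label{eq:gauss}
g(3)-g(2)=\sum_{j=1}^{d-1}w_j\,g'(z_j),\qquad \deg g\leq k-1 .
\end{equation}
Applying the rule to $W(z)\prod_{l\leq b,\,l\neq j}(z-z_l)^2$ shows that $w_j>0$ for $j\leq b$.

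\emph{Step 2: realizing the nodes.} Choose $\alpha_0<0$ with $M_E(\alpha_0)=2$, and $\alpha_j>1$ with $M_E(\alpha_j)=z_j$ for $j\leq b$. Let $\cC\subset\R^d$ be the convex set of Section~\ref{sec:sums} for these exponents. It does not depend on $\epsilon$. Write $\mathbf{z}=(z_1,\dots,z_{d-1})$.

By Descartes' rule of signs, the functions $1,x,x^{\alpha_0},\dots,x^{\alpha_{d-1}}$ are linearly independent on the $d+2$ atoms of $E$. Perturbing the masses therefore shows that $(2,\mathbf{z})$ is an interior point of $\cC$. Next, mix $E$ with $F_\eta$, choosing the weight of $F_\eta$ so that the first coordinate equals $4$. By \eqref{eq:Feps}, this weight tends to zero as $\eta\to0$, and the other coordinates tend to $\mathbf{z}$. Hence $(4,\mathbf{z})$ lies in the closure of $\cC$, and $(3,\mathbf{z})$ is an interior point by convexity.

\emph{Step 3: replacing derivatives by differences.} Consider the $k-1$ equations
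\begin{equation}
\label{eq:perturbed}
g(3)-g(2)=\sum_{j=1}^{d-1}c_j\,\frac{g(\tilde z_j+\epsilon c_j\tilde w_j)-g(\tilde z_j)}{\epsilon},\qquad g(z)=z,z^2,\dots,z^{k-1}.
\end{equation}
The $k-1$ unknowns are $\tilde w_1,\dots,\tilde w_{d-1}$ and $\tilde z_1,\dots,\tilde z_b$, and we fix $\tilde z_j=z_j$ for $j>b$. The right side is a polynomial in $\epsilon$ and the unknowns. At $\epsilon=0$, \eqref{eq:gauss} provides a solution. The Jacobian there has columns $(g'(z_j))_g$ for $j\leq d-1$ and $(w_jg''(z_j))_g$ for $j\leq b$, so it is nonsingular by Hermite interpolation.

The implicit function theorem gives a nearby solution for all small $\epsilon>0$. By Step 2, we can fix $\epsilon$ so small that both
\[
v=\bigl(2,(\tilde z_j+\epsilon c_j\tilde w_j)_j\bigr)\quad\text{and}\quad v'=\bigl(3,(\tilde z_j)_j\bigr)
\]
belong to $\cC$, and all their coordinates other than the first are less than $3$. Equation \eqref{eq:perturbed} says that $\Phi_v$ and $\Phi_{v'}$ agree on polynomials of degree at most $k-1$. They do not agree on all polynomials, because only $\Phi_{v'}$ has mass at $3$. Hence $\ord(f)\geq\iid(f)\geq k$.
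\end{IEEEproof}

\begin{thebibliography}{10}
\bibitem{CDC} R.~Cruz, M.~Diaz, and F.~P. Calmon, ``Tensorization of $f$-divergences,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2025, pp. 1--6.

\bibitem{CCY} R.~Cruz, F.~P. Calmon, and Q.~Yu, ``A complete characterization of tensorizable $f$-divergences,'' arXiv:2608.28556, 2026.

\bibitem{Abin} H.~Abin, M.~Zinati, A.~Gohari, M.~H. Yassaee, and M.~M. Mojahedian, ``A class of subadditive information measures and their applications,'' arXiv:2601.15639, 2026.

\bibitem{KontTV} A.~Kontorovich, ``On the tensorization of the variational distance,'' arXiv:2409.10368, 2024.

\bibitem{KontHom} A.~Kontorovich, ``A local-to-global principle for $f$-divergence homogenization,'' arXiv:2610.31164, 2026.

\bibitem{AK} P.~M. Anselone and J.~Korevaar, ``Translation invariant subspaces of finite dimension,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, pp. 747--752, 1964.

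\bibitem{BR} V.~M. Buchstaber and E.~G. Rees, ``The Gelfand map and symmetric products,'' \emph{Selecta Math.}, vol.~8, 2002, arXiv:math/0109122.

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. New York: Interscience, 1966.

\bibitem{Kostov} V.~P. Kostov, ``On the geometric properties of Vandermonde's mapping and on the problem of moments,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~112, 1989.

\bibitem{SC} S.~Savchev and F.~Chen, ``Long zero-free sequences in finite cyclic groups,'' \emph{Discrete Math.}, vol.~307, 2007, arXiv:math/0602568.
\end{thebibliography}

\end{document}
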